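\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tok}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\NN}{NN}

\title{An $(11/3+\epsilon)$-Approximation for\\ Individually Fair $k$-Means with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study individually fair $k$-means with outliers: open $k$ centers and discard $m$ points so that every remaining point has a center within $\gamma$ times its fair radius, at minimum cost. \citet{MDD25} state a $274$-approximation for Euclidean inputs that may discard $O(mk\epsilon^{-1}\log(n\Delta))$ points, where $\Delta$ is the aspect ratio. We give a randomized polynomial-time $(11/3+\epsilon)$-approximation that opens at most $k$ centers, discards at most $m$ points, and relaxes the radii by an absolute constant independent of $\epsilon$. This ratio equals the best published one for Euclidean $k$-means with neither fairness nor outliers. In general metrics the algorithm achieves $5+\epsilon$ for $k$-means and $2+\epsilon$ for $k$-median. All results hold for arbitrary radii.
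\end{abstract}

\section{Introduction}

A clustering of low total cost can still serve some people badly. \citet{JKL20} therefore proposed that each of the $n$ points should find a center among its $n/k$ nearest neighbors. When the data is noisy, a few corrupted records can dictate where such centers go. It is then natural to discard $m$ points and to measure both cost and fairness on the others.

Two earlier papers treat this problem. \citet{MDD24} round a linear program (LP), without bounding the number of discarded points. \citet{MDD25}, the closest work to ours, use local search. Their main theorem is an $O(1)$-approximation, with the constant evaluated as $274$, and their bound on the number of outliers is $m+O(mk\epsilon^{-1}\log(n\Delta))$. We lower the ratio to $11/3+\epsilon$ and the number of outliers to $m$.

\paragraph{Clustering with outliers.}
\citet{CKMN01} introduced the problem without fairness, and \citet{Chen08} gave the first constant ratio for $k$-median that respects both budgets. \citet{KLS18} obtained $7.081+\epsilon$ for $k$-median and $53.002+\epsilon$ for $k$-means. The best published ratios we know of are $6.994+\epsilon$ \citep{GMZ21} and $9+\epsilon$ \citep{Jiang26}, respectively.

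Much more is known without outliers. \citet{BGH26a} designed a randomized rounding that opens $k$ centers \emph{in expectation} and loses a factor $2$ for $k$-median, $5$ for $k$-means and $11/3$ for Euclidean $k$-means. With exactly $k$ centers, the Euclidean ratio went from $4+\epsilon$ to $3+\ln2+\epsilon$ \citep{ACC26} and then to $11/3+\epsilon$ \citep[as reported by][]{BGH26b,Jiang26}. For general metrics, recent preprints report the optimal ratios $1+2/e+\epsilon$ and $1+8/e+\epsilon$; see \citet{OAI26} and the discussion in \citet{Jiang26}.

\paragraph{Individually fair clustering.}
Without outliers, constant bounds on cost and fairness were given by \citet{MV20}, \citet{CN21}, \citet{VY22} and \citet{BCEL24}. For example, \citet{VY22} obtain cost ratio $7.081+\epsilon$ for $k$-median with radii relaxed by $3$. With outliers but no cost objective, the problem is priority $k$-center with outliers \citep{BCCN21,CS24}. \citet{BCCN21} name the outlier version of priority $k$-median as an open direction.

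\medskip
This paper contributes the following.
\begin{enumerate}
\item We prove cost ratios $11/3+\epsilon$ (Euclidean $k$-means), $5+\epsilon$ (metric $k$-means) and $2+\epsilon$ (metric $k$-median), with at most $k$ centers, at most $m$ outliers, and radii relaxed by $64$. These improve on the published ratios for clustering with outliers quoted above, which come with no fairness guarantee.
\item We modify the rounding of \citet{BGH26a} so that its cost is concentrated, and so that its number of centers fluctuates by far less than the fractional solution can absorb.
\item We meet the outlier budget exactly without proving any concentration for the number of outliers. An upper bound on the coverage of every outcome turns out to be enough.
\end{enumerate}
The potential function of our rounding and Lemma~\ref{lem:pair} come from \citet{BGH26a}. The preprocessing and the last rounding step adapt those of \citet{KLS18} to individual radii. Our results are theoretical. We have not optimized the factor $64$, and our algorithm is much slower than local search.

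\section{Preliminaries}

Let $(X,d)$ be a metric space on $n$ points, and let $B(j,t)$ be the closed ball of radius $t$ around $j$. We take $p=1$ for $k$-median and $p=2$ for $k$-means, and put $\cost(S,X')=\sum_{j\in X'}d(j,S)^p$. For a vector $y$ we write $y(A)=\sum_{f\in A}y_f$.

\begin{definition}[Fair radius]
The fair radius $\delta(j)$ is the distance from $j$ to its $\lceil n/k\rceil$-th nearest point of $X$.
\end{definition}

\begin{definition}[$(\gamma,k,m)$-fair clustering]
A pair $(S,Z)$ with $S\subseteq X\setminus Z$ is $(\gamma,k,m)$-fair if $|S|\le k$, $|Z|\le m$, and $d(j,S)\le\gamma\delta(j)$ for all $j\in X\setminus Z$. Its cost is $\cost(S,X\setminus Z)$. We assume that such a pair exists and let $\OPT$ be the least cost of one.
\end{definition}

We write $r_j=\gamma\delta(j)$; the proofs use only that $r_j\ge0$. The condition $S\cap Z=\emptyset$ can be ignored, since a center can be removed from $Z$ for free. We assume $n-m>k$, as otherwise the problem is trivial. Thus $\OPT>0$.

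Let $\alpha=2$ if $p=1$. If $p=2$, let $\alpha=11/3$ when $d$ is Euclidean and $\alpha=5$ otherwise. These values enter through one inequality, whose short proof we recall in Appendix~\ref{app:init}.

\begin{lemma}[\citealp{BGH26a}]\label{lem:pair}
For every point $j$ and finite multiset $A$ of points,
\[
\sum_{g,l\in A}\Bigl((d(j,g)+d(g,l))^p-\alpha\, d(j,g)^p\Bigr)^+\le(\alpha-1)|A|\sum_{g\in A}d(j,g)^p .
\]
\end{lemma}

Throughout, $\epsilon$ is smaller than a suitable absolute constant, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants, and $0/0=0$. We fix
\[
T=\lceil3\ln(1/\epsilon)\rceil,\qquad\theta=\epsilon^7,\qquad\eta=\epsilon^{11},\qquad N=2n^2 .
\]
Then $e^{-T}$, $T\sqrt\theta$ and $\eta T^2/\theta$ are all $O(\epsilon^3)$.

\section{Proposed Algorithm}

The algorithm has three parts. The first computes a fractional solution in which no single center matters much for the cost. The second rounds it at random, losing the factor $\alpha$ and keeping both budgets in expectation. The third makes the budgets exact at an extra cost of $O(\epsilon)\OPT$.

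\subsection{Initializing the fractional centers}

A \emph{token} is a piece of a center, of mass $1/N$, placed at a point of $X$. Several tokens may share a location. The next lemma is proved in Appendix~\ref{app:init}.

\begin{lemma}\label{lem:init}
In time $n^{O(\epsilon^{-13})}$ we can list candidates, each consisting of
\begin{itemize}
\item a number $U$, a set $P$ of centers, and a set $\Tok$ of $Nk'$ tokens, where $k'=k-|P|$;
\item a set $X_0$ of points with $d(j,P)\le2r_j$, and a set $J\subseteq X\setminus X_0$ of \emph{clients};
\item for each client $j$, a radius $R_j\le(1+\epsilon)r_j$, a set $F_j$ of tokens within distance $R_j$ of $j$, and a number $0\le b_j\le1-|F_j|/N$ that is zero unless $d(j,P)\le R_j$.
\end{itemize}
Put $h=n-m-|X_0|$ and $V=\sum_{j\in J}\bigl(\frac1N\sum_{f\in F_j}d(j,f)^p+b_j\,d(j,P)^p\bigr)$. Some candidate has $\OPT\le U\le2\OPT$ and satisfies:
\begin{enumerate}
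\item[(a)] $\sum_{j\in J}(|F_j|/N+b_j)\ge h-1/2$;
\item[(b)] $\cost(P,X_0)+V\le(1+O(\epsilon))\OPT$;
\item[(c)] $R_j^p=O(\eta U)$ for all $j\in J$, and for every token $f$ and every $t\ge0$,
\[
\sum_{j:\ f\in F_j,\ R_j\ge t}(d(j,f)+t)^p=O(\eta U).
\]
\end{enumerate}
\end{lemma}

We analyze this candidate and assume $k'\ge1$ until Section~\ref{sec:guarantee}.

\paragraph{Anchor zones.}
Let $\rho(v)$ be the distance from a location $v$ to its $N$-th nearest token. This function is $1$-Lipschitz. Scan $X$ in nondecreasing order of $\rho$, and make $a$ an \emph{anchor} if every earlier anchor is farther than $6\rho(a)$ from it. Every $j\in X$ then has an anchor $a$ with $\rho(a)\le\rho(j)$ and $d(j,a)\le6\rho(j)$. The \emph{anchor zone} $B_a$ is the set of tokens within $3\rho(a)$ of $a$; we borrow the name from \citet{BCEL24}. The zones are disjoint. Let $Q_a\subseteq B_a$ consist of the $N$ tokens nearest to $a$.

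\paragraph{Adjacency and cores.}
For a token $f$, let $\NN(f)$ consist of its $N$ nearest tokens, with ties broken so that $f\in\NN(f)$. Tokens $f$ and $g$ are \emph{adjacent} if $f\in\NN(g)$ and $g\in\NN(f)$. Let $\Gamma(f)$ be the set of neighbors of $f$, including $f$. For a client $j$ define
\[
\Lambda_j=\min\{d(j,P),\,21\rho(j)\},\qquad \ell_j=\Lambda_j^p,\qquad C_j=\{f\in F_j: d(j,f)<\Lambda_j/63\}.
\]
The final solution will have a center within $\Lambda_j$ of $j$. We call $C_j$ the \emph{core} of $j$. It is a clique, because $f,g\in C_j$ satisfy $d(f,g)<\frac23\rho(j)<\rho(f)$.

Client $j$ is \emph{rigid} if $C_j=F_j$ and $b_j=0$, and \emph{flexible} otherwise. A flexible client has $\Lambda_j\le63R_j$, so it will be served fairly whichever tokens open. For every token $f$,
\begin{equation}\label{eq:weight}
\sum_{j:\,f\in F_j}d(j,f)^p+\sum_{j\text{ flexible}:\,f\in F_j}\ell_j=O(\eta U).
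\end{equation}
The first sum is Lemma~\ref{lem:init}(c) with $t=0$. For the second, $\Lambda$ is a $21$-Lipschitz function of the location. Hence each $j$ in that sum has $\Lambda_f\le84R_j$ and $\Lambda_j\le\Lambda_f+21d(j,f)$, and we take $t=\Lambda_f/84$.

\paragraph{A polytope of fair solutions.}
Let $\M$ be the set of pairs $x=(y,w)$ with $y\in[0,1]^\Tok$ and $w\in\mathbb R_{\ge0}^J$ such that
\[
y(C_j)+w_j\le1\ \text{ for all }j,\qquad w_j=0\ \text{ for rigid }j,\qquad y(B_a)\ge1\ \text{ for all anchors }a.
\]
Here $w_j$ is the extent to which $j$ is served outside its core. The \emph{mass} of $x$ is $y(\Tok)$. Its coverage and a crude estimate of its cost are
\[
\cov(x)=\sum_j\bigl(y(C_j)+w_j\bigr),\qquad \lin(x)=\sum_j\Bigl(\sum_{f\in C_j}y_f\,d(j,f)^p+w_j\ell_j\Bigr).
\]
The starting point $x^0\in\M$ has $y^0_f=1/N$ and $w^0_j=|F_j\setminus C_j|/N+b_j$. It has mass $k'$, $\cov(x^0)\ge h-1/2$ and $\lin(x^0)=O(U)$.

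The number $\kappa$ below measures how far the tokens are from forming disjoint cliques of unit mass:
\[
s_f=1-\frac{|\{(g,l)\in\Gamma(f)^2: g,l\text{ adjacent}\}|}{N^2},\qquad \kappa=\frac1N\sum_{f\in\Tok}s_f .
\]
It will bound the fluctuation of the rounding. It also tells us how much mass can be added or removed.

\begin{lemma}\label{lem:slack}
There are $x^+,x^-\in\M$ with midpoint $x^0$ and masses $k'\pm\kappa/7$.
\end{lemma}
\begin{proof}
Put $y^\pm_f=(1\pm s_f/7)/N$ and $w^\pm_j=w_j^0\,(1-y^\pm(C_j))/(1-y^0(C_j))$. Since $C_j$ is a clique, each $f\in C_j$ has $s_f\le1-y^0(C_j)^2\le2(1-y^0(C_j))$. So $y^\pm(C_j)\le1$, and the client constraints hold.

Fix an anchor $a$ and let $e=|B_a\setminus Q_a|/N$. For $f\in Q_a$ we have $\NN(f)\subseteq B_a$, so $\NN(f)$ misses at most $eN$ tokens of $Q_a$. Hence three independent uniform tokens of $Q_a$ fail to be pairwise adjacent with probability at most $6e$. It follows that $\frac1N\sum_{f\in Q_a}s_f\le6e$, and $y^\pm(B_a)\ge(1-6e/7)+6e/7=1$.
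\end{proof}

\subsection{Randomized rounding of the tokens}

Algorithm~\ref{alg:round} starts from $y=y^0$. At any time a token is \emph{live} (with $y_f=1/N$), \emph{dead} (with $y_f=0$), or an \emph{atom}. All tokens start live. The \emph{deficit} of a live token $f$ is
\[
\df(f)=1-|\{g\in\Gamma(f): g\text{ is live}\}|/N .
\]
A \emph{merge at $f$} kills the other live neighbors of $f$ and makes $f$ an atom of mass $1-\df(f)$, much like a pivot step of \citet{ACN08}. Merges preserve the total mass. We use \emph{opening mode} if $\kappa\ge1/\theta$, and \emph{merging mode} otherwise.

\paragraph{Slots.}
Each live token $g$ has $N$ slots. Each of its live neighbors occupies one. The other $N\df(g)$ slots are \emph{spare}; a spare slot is empty or holds a live token not adjacent to $g$. Time advances in steps of length $\tau=1/(2|\Tok|)$. In a step at most one object \emph{rings}: each live token and each empty slot does so with probability $\tau/N$. When a token rings, we also say that every slot holding it rings.

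A \emph{rate} is a conditional probability or expectation for one step, divided by $\tau$. The \emph{drift} of a quantity is the rate of its change. Thus each slot rings at rate $1/N$, and some slot of $g$ rings at rate $1$.

\paragraph{Ledgers.}
Each flexible client $j$ keeps a ledger that records how it is served. The ledger consists of a set $A_j\subseteq F_j$ of live tokens and a list of \emph{entries}. An entry has a mass, a label and a price. The label is either an atom or the symbol $\bot$, which stands for the promised center within $\Lambda_j$. Let $q_j$ be the total mass of the entries, and put
\[
n_j=|A_j\cap C_j|/N,\qquad u_j=|A_j\setminus C_j|/N+q_j .
\]
Initially $A_j=\{f\in F_j: d(j,f)<\Lambda_j\}$, and there is one entry, with mass $|F_j\setminus A_j|/N+b_j$, label $\bot$ and price $\ell_j$. A step changes the ledger as follows, with all quantities taken from before the step.
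\begin{enumerate}
\item[(L1)] If a token $f\in A_j$ rings, then $A_j$ becomes empty. The list is replaced by one entry with mass $1$, label $f$ and price $d(j,f)^p$.
\item[(L2)] Otherwise, consider each $g\in A_j$ with a ringing slot. Let $M_g$ be the set of tokens of $A_j$ that occupy no slot of $g$, and let $\nu_g=1-|A_j\setminus M_g|/N$. Remove $g$ from $A_j$. Add a copy of every entry, with its mass multiplied by $1/(N\nu_g)$. For each $l\in M_g$, add an entry of mass $1/(N^2\nu_g)$. If the ringing slot holds a token $f$ with $d(g,f)\le d(g,l)$, this entry has label $f$ and price $(d(j,g)+d(g,l))^p$. If not, it has label $\bot$ and price $\ell_j$, and we call it \emph{irregular}.
\end{enumerate}
In (L2) the mass added for $g$ is $(q_j+|M_g|/N)/(N\nu_g)$. By induction this is at most $1/N$, and $n_j+u_j\le1$ at all times.

\paragraph{Filling the spare slots.}
In merging mode they stay empty. In opening mode they are filled with nearby tokens, subject to a cap on what one ring can affect. For a live token $g$ put
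\[
e_g=\sum_{j\text{ rigid}:\,g\in C_j}d(j,g)^p+\sum_{j\text{ flexible}:\,g\in A_j}\Bigl(d(j,g)^p+\mathbf 1[g\in C_j]\frac{u_j\ell_j}{1-n_j}\Bigr).
\]
The \emph{load} of $f$ is $\frac1N\sum_g(1/\kappa+e_g/U)$, summed over the $g$ that hold $f$ in a spare slot. We call $f$ \emph{saturated} if its load is at least $\theta$. Start with all spare slots empty, and scan the ordered pairs $(g,f)$ of nonadjacent live tokens in nondecreasing order of distance. Put $f$ into an empty slot of $g$, if there is one, provided that $f$ is unsaturated or that $f$ and $g$ lie in a common set $Q_a$.

\begin{algorithm}[ht]
\caption{\emph{TokenRound}}\label{alg:round}
\begin{algorithmic}[1]
\STATE \textbf{Phase 1.} Repeat lines 2--4 for $T/\tau$ steps.
\STATE \quad Refill the slots, sample what rings, and update the ledgers.
\STATE \quad In opening mode, a ringing token becomes an atom of mass $1$, and every other token with a ringing slot dies.
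\STATE \quad In merging mode, merge at the ringing token, if any. Empty slots affect only the ledgers.
\STATE \textbf{Phase 2.} Freeze the ledgers. While some token is live, merge at a uniformly random live token.
\STATE \textbf{Phase 3.} While two atoms are fractional, pick two, from a common anchor zone if possible. Shift mass between them at random, preserving expectations, so that one becomes integral \citep{Sri01}. Round a last fractional atom up with probability equal to its mass, and down otherwise.
\STATE \textbf{return} the resulting vector $Y\in\{0,1\}^\Tok$ and the ledgers.
\end{algorithmic}
\end{algorithm}

\paragraph{The outcome.}
Client $j$ is \emph{hit} if some $s(j)\in C_j$ has $Y_{s(j)}=1$. For a flexible client that is not hit, put $w_j=u_j/(1-n_j)$ and split this amount as follows. For each token $s$ with $Y_s=1$, let $w_{js}$ be the mass of the entries labeled $s$, divided by $1-n_j$. Let $w_{j\bot}$ be the rest of $w_j$. For all other clients these numbers are zero. Put $x=(Y,w)$ and
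\[
\val(x)=\sum_{j\text{ hit}}d(j,s(j))^p+\sum_j\Bigl(\sum_{s\in\Tok}w_{js}\,d(j,s)^p+w_{j\bot}\ell_j\Bigr).
\]
The following lemma is the main technical step. It is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
We always have $x\in\M$. Moreover $\E\,Y(\Tok)=k'$ and $\E\cov(x)\ge\cov(x^0)$. There is a random variable $\xi\ge0$ with $\E\xi=O(\epsilon^3)$ such that every outcome satisfies:
\begin{enumerate}
\item[(a)] $\val(x)\le\alpha V+\xi U$ and $\lin(x)=O((1+\xi)U)$;
\item[(b)] $\sum_jw_{js}\ell_j=O(\xi U)$ for every token $s$;
\item[(c)] $|Y(\Tok)-k'|\le\xi\kappa/7$.
\end{enumerate}
\end{lemma}

\subsection{Restoring the two budgets}

Let $\beta=7|Y(\Tok)-k'|/\kappa$, so that $\beta\le\xi$. Let $\tilde x=x^-$ if $Y(\Tok)\ge k'$, and $\tilde x=x^+$ otherwise. Since $\lin$ is linear and nonnegative, $\lin(x^\pm)\le2\lin(x^0)$. Fix an absolute constant $c_1$ with $2\lin(x^0)\le c_1U$ and $\lin(x)\le c_1(1+\xi)U$. By solving an LP, find a point $x^*$ of maximum coverage among the points of $\M$ with mass $k'$ and $\lin\le2c_1U$. Put
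\begin{equation}\label{eq:mix}
x'=\frac{x+\beta\tilde x+\epsilon x^*}{1+\beta+\epsilon}.
\end{equation}
This point lies in $\M$ and has mass exactly $k'$. We call the outcome \emph{good} if $\xi\le\epsilon$ and $\cov(x')\ge\cov(x^0)$.

\begin{lemma}\label{lem:good}
The outcome is good with probability at least $\epsilon/2$.
\end{lemma}
\begin{proof}
Put $\sigma=\cov(x^*)-\cov(x^0)\ge0$ and
\[
\zeta=\cov(x)-\cov(x^0)+\beta\bigl(\cov(\tilde x)-\cov(x^0)\bigr).
\]
As $x^0$ is the midpoint of $x^\pm$, the last term is a fixed multiple of $Y(\Tok)-k'$. Hence $\E\zeta\ge0$. The point $(x+\beta\tilde x+\xi x^0)/(1+\beta+\xi)$ is feasible for the LP that defines $x^*$. Therefore every outcome has $\zeta\le(1+2\xi)\sigma$.

The outcome is good exactly when $\xi\le\epsilon$ and $\zeta\ge-\epsilon\sigma$. Let $p_1$ be the probability of this, and let $p_2=\Pr[\xi>\epsilon]=O(\epsilon^2)$. If $\sigma=0$, then $\zeta=0$ almost surely and $p_1=1-p_2$. Otherwise
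\[
0\le\E\zeta/\sigma\le p_1+p_2+2\E\xi-\epsilon(1-p_1-p_2),
\]
so $p_1\ge\epsilon-O(\epsilon^2)$.
\end{proof}

It remains to round $x'$. Iterative rounding loses a large constant factor, but $x'$ is close to $x$, whose centers are integral. In Appendix~\ref{app:final} we arrange to pay that factor only on the difference.

\begin{lemma}\label{lem:final}
From a good outcome we can compute in polynomial time a set $S\supseteq P$ of at most $k$ centers and weights $\chi\in[0,1]^J$ such that
\[
\sum_j\chi_j\ge h-\tfrac12,\qquad d(j,S)\le63R_j\ \text{ whenever }\chi_j>0,\qquad \sum_j\chi_j\,d(j,S)^p\le\alpha V+O(\epsilon U).
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{\emph{Fair clustering with outliers}}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each candidate of Lemma~\ref{lem:init}, $\lceil2n/\epsilon\rceil$ times independently}
\STATE If $k'=0$, put $S=P$. Otherwise run Algorithm~\ref{alg:round}, form $x'$ by \eqref{eq:mix}, and round it to $S$ as in Lemma~\ref{lem:final}. Abandon the trial if an LP is infeasible.
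\STATE If at least $n-m$ points satisfy $d(j,S)\le64r_j$, keep the $n-m$ of them nearest to $S$. Let $Z$ consist of all other points outside $S$, and record $(S,Z)$.
\ENDFOR
\STATE \textbf{return} the cheapest recorded pair.
\end{algorithmic}
\end{algorithm}

\paragraph{Bounding the number of outliers.}
Every recorded pair has $|S|\le k$ and $|Z|\le m$. The loss of $1/2$ in Lemma~\ref{lem:final} is harmless. The number of clients with $\chi_j>0$ is an integer, so it is at least $h$.

\paragraph{Runtime analysis.}
Phase 1 has $2T|\Tok|=O(Tkn^2)$ steps, and Phases 2 and 3 have at most $|\Tok|$ steps each. Prices are used only in the analysis, so a ledger needs to store just one mass per label. Each trial therefore takes polynomial time, and the total is $n^{O(\epsilon^{-13})}$ times a polynomial in the input size.

\section{Approximation Guarantee}\label{sec:guarantee}

\begin{theorem}\label{thm:main}
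Fix $\epsilon>0$. There is a randomized polynomial-time algorithm that, given a feasible instance of $(\gamma,k,m)$-fair clustering with arbitrary radii, returns with probability at least $1-e^{-n}$ a $(64\gamma,k,m)$-fair clustering of cost at most $(\alpha+\epsilon)\OPT$. Here $\alpha=11/3$ for Euclidean $k$-means in any dimension, $\alpha=5$ for metric $k$-means, and $\alpha=2$ for metric $k$-median.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} and consider the candidate promised by Lemma~\ref{lem:init}. If $k'=0$, the conclusion of Lemma~\ref{lem:final} holds with $S=P$ and $\chi_j=b_j$. Otherwise, by Lemma~\ref{lem:good}, some trial is good with probability at least $1-(1-\epsilon/2)^{2n/\epsilon}\ge1-e^{-n}$. Take $S$ and $\chi$ from that trial.

Each client with $\chi_j>0$ has $d(j,S)\le63(1+\epsilon)r_j\le64r_j$. It also has $d(j,S)^p=O(\eta U)$, by Lemma~\ref{lem:init}(c). There are at least $h$ such clients, so we can raise their weights within $[0,1]$, by at most $1/2$ in total, until the sum is at least $h$. Hence the $h$ cheapest of them cost at most $\alpha V+O(\epsilon U)$. Together with $X_0$ they form $n-m$ points that pass the test in line 3. The recorded pair thus costs at most
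\[
\cost(P,X_0)+\alpha V+O(\epsilon U)\le(\alpha+O(\epsilon))\OPT,
\]
by Lemma~\ref{lem:init}(b). Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Conclusion}

Once the radii may be relaxed by an absolute constant, individually fair Euclidean $k$-means with $m$ outliers admits the same ratio as the best published algorithm for ordinary Euclidean $k$-means. We do not claim that either $11/3$ or $64$ is optimal. Natural next steps are to lower the fairness factor at the same cost ratio, and to reach this ratio with a running time close to that of local search.

\appendix

\section{The pair inequality and the initialization}\label{app:init}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Write $a=d(j,g)$, $b=d(j,l)$ and $D=d(g,l)\le a+b$. Let $\Pi$ be the sum of the terms for $(g,l)$ and $(l,g)$, so the left side is $\frac12\sum_{g,l}\Pi$.

For $p=1$ we have $\Pi\le a+b$. For $p=2$ and $\alpha=5$ we have $\Pi\le(4ab+b^2-a^2)^++(4ab+a^2-b^2)^+\le4(a^2+b^2)$. Summing settles both cases.

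In the Euclidean case each of the two terms is at most $\frac{11}8D^2$. If both are positive, then with $s=a+b\ge D$,
\[
\Pi\le-\tfrac43s^2+2sD+2D^2=\tfrac83D^2-\tfrac23(2s-D)(s-D).
\]
So $\Pi\le\frac83D^2$ always. Finally, $\sum_{g,l}\|g-l\|^2\le2|A|\sum_g\|g-j\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
We follow \citet[Section 3]{KLS18}, taking care of the radii $r_j$. Let $\eta_0=\eta\epsilon^2$. Fix optimal centers $S^*$ and a set $X^*$ of exactly $n-m$ of their inliers, and put $c_j=d(j,S^*)$. We guess $U$ among $O(n^2\log n)$ values, by first guessing $\max_{j\in X^*}c_j$.

\emph{Removing dense balls.} Start with $J=X$, and let $P$ contain the optimal centers whose clusters cost more than $\eta_0U$. While some $j\in X^*\cap J$ has
\[
|X^*\cap J\cap B(j,3\epsilon c_j)|\cdot c_j^p>\eta_0U,
\]
add the center of $j$ to $P$ and delete $B(j,3\epsilon c_j)$ from $J$. Each round deletes inliers of total cost at least $(1-3\epsilon)^p\eta_0U$. So there are $O(1/\eta_0)$ rounds, and we can guess $P$, $J$ and $|X^*\setminus J|$ among $n^{O(1/\eta_0)}$ possibilities.

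A deleted inlier $j$ has $d(j,P)\le\frac{1+3\epsilon}{1-3\epsilon}c_j\le2r_j$. Among the points $j\notin J$ with $d(j,P)\le2r_j$, let $X_0$ consist of the $|X^*\setminus J|$ nearest to $P$. Then $h=|X^*\cap J|$ and $\cost(P,X_0)\le(1+O(\epsilon))\cost(S^*,X^*\setminus J)$.

\emph{Choosing radii.} Let $K(t)=\lfloor\eta_0U/t^p\rfloor$. Go through the positive pairwise distances $t$ in decreasing order. For each $t$, visit the unmarked clients $j$ with $r_j\ge t$ one at a time. If $B(j,\epsilon t)$ contains fewer than $K(t)$ marked clients, mark $j$ and set $t_j=t$. Clients that are never marked get $t_j=0$. Put $R_j=(1+\epsilon)t_j$. Then $R_j\le(1+\epsilon)r_j$ and $R_j^p=O(\eta_0U)$. Moreover,
\begin{equation}\label{eq:sparse}
\text{a ball of radius $\epsilon t/2$ contains at most $K(t)$ clients with $t_j\ge t$,}
\end{equation}
as one sees by considering the last of them to be marked.

We next give the points $j\in X^*\cap J$ distinct representatives $j'\in J$ with $d(j,j')\le\epsilon c_j$ and $t_{j'}\ge c_j$. Those with $t_j\ge c_j$ represent themselves. Treat the others one at a time. Such a point $j$ has $r_j\ge c_j$, so it was visited and left unmarked at $t=c_j$. It therefore has at least $K(c_j)$ possible representatives. If one of them is already taken by a point $i$, then $d(i,j)\le\epsilon c_j+\epsilon c_i\le2\epsilon c_j+\epsilon d(i,j)$, so $i\in B(j,3\epsilon c_j)$. Since the first step has terminated, there are at most $K(c_j)-1$ such points $i\ne j$. So some representative is free.

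\emph{The LP.} Minimize $\sum_{j\in J,\,i\in X}d(j,i)^pv_{ji}$ over nonnegative $v$ and $o$, subject to
\[
\sum_iv_{ji}\le1,\qquad\sum_{j,i}v_{ji}\ge h,\qquad\sum_{i\notin P}o_i\le k',\qquad v_{ji}=0\ \text{ if }d(j,i)>R_j,
\]
and, for $i\notin P$, to $v_{ji}\le o_i$ and $\sum_jd(j,i)^pv_{ji}\le2\eta_0Uo_i$. Sending each representative to the center of the point it represents is feasible, and costs at most $(1+\epsilon)^p\cost(S^*,X^*\cap J)$.

\emph{Tokens.} Take an optimal solution and put $b_j=\sum_{i\in P}v_{ji}$. Place $\lfloor No_i\rfloor$ tokens at each $i\notin P$, and add unused tokens anywhere to reach $Nk'$. The clients act in turn. Client $j$ adds to $F_j$ the $\lfloor Nv_{ji}\rfloor$ lightest of the tokens placed at $i$, and raises the weight of each by $d(j,i)^p$. Rounding down loses coverage at most $n^2/N=1/2$. This gives (a) and (b).

The average weight at a location is at most $4\eta_0U$, and two weights there differ by at most $\max_jR_j^p$. So every token has weight $O(\eta_0U)$, which is (c) for $t=0$. For $t>0$, the clients in (c) with $d(j,f)>\epsilon t/4$ contribute $O(\eta_0U/\epsilon^p)$ by the same bound. The others have $t_j\ge t/2$. By \eqref{eq:sparse} there are at most $K(t/2)$ of them, and each contributes $O(t^p)$.
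\end{proof}

\section{Analysis of the randomized rounding}\label{app:round}

\subsection*{The tokens}

During Phase 1, let $D=\frac1N\sum_{f\text{ live}}\df(f)$.

\begin{lemma}\label{lem:tokens}
\leavevmode
\begin{enumerate}
\item[(a)] The vector $y$ is a martingale through all three phases.
\item[(b)] We always have $Y(C_j)\le1$ and $Y(B_a)\ge1$.
\item[(c)] At time $t\le T$ we have $\E D\le(1+t)\kappa$.
\item[(d)] In merging mode $Y(\Tok)=k'$. In opening mode $\E(Y(\Tok)-k')^2=O(\theta T^2\kappa^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) View a token that becomes an atom as first losing its mass $1/N$. In Phase 1 of opening mode, a live token loses this mass at rate $1$ and receives mass $1$ at rate $1/N$. For merges, suppose $f$ has $i$ live neighbors. By symmetry of adjacency, it loses $1/N$ in $i$ equally likely merges, and it receives $i/N$ in one of them. Phase 3 preserves expectations by definition.

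(b) A new atom kills its live neighbors, so the clique $C_j$ contains at most one atom.

Consider Phase 1 of opening mode while all of $Q_a$ is live. Every $g\in Q_a$ may use all of $Q_a$ for its slots, and $\rho(g)\le2\rho(a)$. So all its slots hold tokens within $2\rho(a)$ of $g$, and these lie in $B_a$. The first step that affects $Q_a$ therefore creates an atom of mass $1$ in $B_a$.

If there is no such step, or in merging mode, merges pass the whole mass of $Q_a$ to neighbors of its tokens. These lie in $B_a$. Phase 3 works inside the zones first, so it produces an atom of mass $1$ in $B_a$.

(c) Fix a live token $f$ with live neighborhood $\Gamma'$, and let $z=|\Gamma'|/N=1-\df(f)$. Token $f$ stops being live at rate at least $z$. A token $g\in\Gamma'$ stops being live, while $f$ remains live, at rate at most $1-|\Gamma'\cap\Gamma(g)|/N$. At most $s_fN^2$ ordered pairs in $\Gamma'$ are nonadjacent. So the drift of $\df(f)\mathbf 1[f\text{ live}]$ is at most
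\[
-z(1-z)+(z-z^2+s_f)=s_f .
\]
Initially $\df(f)\le s_f$. Sum over $f$.

(d) Merging mode preserves the integer $k'$, so no fractional atom is left over. In opening mode, a ring of $f$ changes the mass by $\df(f)-i_f/N$, where $i_f$ is the number of spare slots that hold $f$. A ring of an empty slot changes it by $-1/N$. The filling rule gives $i_f\le N+\theta\kappa N+1$, so each change is $O(\theta\kappa)$. The rate of absolute change is at most $2D$. By (a) and (c), the variance accumulated in Phase 1 is $O(\theta\kappa\cdot T^2\kappa)$. The later phases change the mass by less than $1\le\theta\kappa$.
\end{proof}

\subsection*{The ledgers}

The \emph{value} of an entry is its mass times its price. For flexible $j$, let $W_j$ be the total value of its entries, and put $z_j=|A_j|/N$ and $V_j=\frac1N\sum_{g\in A_j}d(j,g)^p$.

An entry labeled with an atom $s$ has price at least $d(j,s)^p$, by the triangle inequality. Every price is at most $3^p\ell_j$. Every price is also at least $\ell_j/63^p$, except when (L1) was applied with $f\in C_j$. Indeed, in (L2) the tokens $g$ and $l$ are nonadjacent, so one of them lies outside the clique $C_j$. Consequently, while $A_j\neq\emptyset$,
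\begin{equation}\label{eq:prices}
W_j=O(u_j\ell_j)\qquad\text{and}\qquad u_j\ell_j=O(V_j+W_j).
\end{equation}
In Phase 1 we use the potential
\[
\Psi=\sum_{j\text{ flexible}}(\alpha V_j+W_j)+\sum_{j\text{ rigid}}\ \sum_{f\in C_j}y_f\,d(j,f)^p ,
\]
which is initially at most $\alpha V$. A token $g\in A_j\cap C_j$ has $\df(g)\le1-n_j$. With \eqref{eq:weight} and \eqref{eq:prices}, this gives
\begin{equation}\label{eq:influence}
e_g=O(\eta U)\qquad\text{and}\qquad\frac1N\sum_{g\text{ live}}\df(g)\,e_g=O(\Psi).
\end{equation}
Let $I$ be the rate at which value is placed in newly created irregular entries.

\begin{lemma}\label{lem:drift}
The following hold in Phase 1.
\begin{enumerate}
\item[(a)] The total mass of an existing entry and its copies has zero drift. So does $z_j+q_j$.
\item[(b)] The drift of $\Psi$ is at most $I$.
\item[(c)] At every time, $\E I=O(\eta T/\theta)U$ and $\E\Psi=O(U)$.
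\end{enumerate}
\end{lemma}

\begin{proof}
Rule (L1) applies to $j$ at rate $z_j$, and (L2) applies to a given $g\in A_j$ at rate $\nu_g=1-z_j+|M_g|/N$. If $\nu_g=0$, then $q_j=0$ and $M_g=\emptyset$, so the formulas below remain valid.

(a) An entry is deleted at rate $z_j$, and copying increases its mass at relative rate $\sum_g\nu_g/(N\nu_g)=z_j$. The drift of $z_j+q_j$ is
\[
z_j(1-z_j-q_j)+\frac1N\sum_{g\in A_j}\bigl(-\nu_g+q_j+|M_g|/N\bigr)=0 .
\]

(b) The rigid part has zero drift by Lemma~\ref{lem:tokens}(a). Fix a flexible $j$ and write $d_g=d(j,g)$. Existing entries contribute nothing by (a). Leaving out new irregular entries, the drift of $\alpha V_j+W_j$ is at most
\begin{align*}
&V_j-\alpha z_jV_j+\frac1N\sum_{g\in A_j}\Bigl(-\alpha\nu_gd_g^p+\frac1N\sum_{l\in M_g}(d_g+d(g,l))^p\Bigr)\\
&\qquad=(1-\alpha)V_j+\frac1{N^2}\sum_{g\in A_j}\sum_{l\in M_g}\bigl((d_g+d(g,l))^p-\alpha d_g^p\bigr).
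\end{align*}
By Lemma~\ref{lem:pair}, this is at most $(1-\alpha)V_j+(\alpha-1)z_jV_j\le0$.

(c) \emph{Opening mode.} Suppose that $l\in M_g$ is unsaturated after the slots are filled. Then $g$ had no empty slot when $(g,l)$ was scanned, so all its spare slots hold tokens within $d(g,l)$ of $g$. No neighbor of $g$ is farther away than $l$ either. Otherwise $l$ and the $N$ tokens in the slots of $g$ would all lie in $\NN(g)$. Hence irregular entries arise only for saturated $l$.

For fixed $j$ and $l$, such entries receive mass at rate at most $|A_j|/N^2\le1/N$. The loads add up to at most $\sum_g\df(g)(1/\kappa+e_g/U)$. By \eqref{eq:influence}, the number of saturated tokens is thus $O(N(D/\kappa+\Psi/U)/\theta)$. Now \eqref{eq:weight} gives $I=O(\eta/\theta)(UD/\kappa+\Psi)$.

\emph{Merging mode.} An irregular entry for $(g,l)$ requires that an empty slot rings or that $l\in\NN(g)$. There are $N\df(g)$ empty slots, and at most $N\df(g)$ live tokens of $\NN(g)$ are not adjacent to $g$. So for fixed $j$ and $g$, irregular entries receive mass at rate at most $2\df(g)/N$. By \eqref{eq:weight}, $I=O(\eta UD)$, and here $\kappa<1/\theta$.

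In both modes Lemma~\ref{lem:tokens}(c) gives $\E I=O(\eta/\theta)(TU+\E\Psi)$. By (b), the largest value $\psi$ of $\E\Psi$ in Phase 1 satisfies $\psi\le\alpha V+O(\eta T/\theta)(TU+\psi)$. So $\psi=O(U)$, and the bound on $\E I$ follows.
\end{proof}

\subsection*{Concentration}

From now on $A_j$, $n_j$, $u_j$, $V_j$ and $W_j$ keep their time-$T$ values after Phase 1. Let $C_j'=A_j\cap C_j$ at time $T$. Put $\mu_j=1$ in Phase 1, and $\mu_j=(1-y(C'_j))/(1-n_j)$ afterwards. If $n_j=1$, then $u_j=W_j=0$ and $\mu_j$ plays no role.

For each label $s$, including $\bot$, let
\[
G_s=\sum_{j\text{ flexible}}\mu_j\cdot(\text{total value of the entries of $j$ labeled $s$}).
\]
The \emph{accounts} are the numbers $G_s$, the number $\alpha\sum_jV_j$, and the rigid part of $\Psi$. In Phase 1 they add up to $\Psi$, and we define $\Psi$ in the later phases as their sum. After time $T$ every account is a martingale. The \emph{size} of a step is the sum of the absolute changes of all accounts.

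\begin{lemma}\label{lem:sizes}
The expected sum of the squared sizes of all steps is $O(\theta T)U^2$.
\end{lemma}

\begin{proof}
\emph{Phase 1.} When a token $f$ rings, rule (L1) and the increase of $y_f$ contribute $O(\eta U)$ to the size, by \eqref{eq:weight}. Beyond this, each token $g$ with a ringing slot contributes $O(e_g/N)$. For $g\in A_j\setminus C_j$ this holds because $\ell_j=O(d(j,g)^p)$. For $g\in A_j\cap C_j$, put $v=|A_j\setminus(C_j\cup M_g)|/N$. As $M_g\cap C_j=\emptyset$, rule (L2) adds mass
\[
\frac1N\cdot\frac{u_j-v}{1-n_j-v}\le\frac1N\cdot\frac{u_j}{1-n_j}
\]
at price $O(\ell_j)$, as required.

At most $2N$ of the tokens $g$ are neighbors of $f$ or share a set $Q_a$ with it. The load cap bounds the sum of $e_g/N$ over the others by $\theta U+O(\eta U)$. So every step has size $O(\theta U)$.

A price created by (L2) for $(g,l)$ is $O(d(j,g)^p+d(j,l)^p)$, whether or not the entry is irregular. The rates in the proof of Lemma~\ref{lem:drift} then show that size accumulates at rate $O(\Psi)$. So the expected total size is $O(TU)$, and this phase contributes $O(\theta T)U^2$.

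\emph{Phase 2.} The accounts are now affine in $y$. The absolute values of the coefficients of $y_f$ add up to
\[
\lambda_f=\sum_{j\text{ rigid}:\,f\in C_j}d(j,f)^p+\sum_{j:\,f\in C_j'}\frac{W_j}{1-n_j}=O(\eta U),
\]
by \eqref{eq:weight} and \eqref{eq:prices}. A merge moves at most unit mass, so its size is $O(\eta U)$.

A martingale has equal expected total increase and decrease. Each $y_f$ decreases in total by at most its value at time $T$. Each $y(C_j')$ increases at most once, in a merge at some $f\in C_j'$, and then by at most $|\Gamma(f)\setminus C_j'|/N\le1-n_j$. So the expected total size is at most $2\E\Psi=O(U)$, and this phase contributes $O(\eta)U^2$.

\emph{Phase 3.} A step changes at most two coordinates. If it changes $y$ by a vector $v$, its squared size is at most $2\sum_f\lambda_f^2v_f^2$. Given the vector $y$ at the start of the phase, the expected sum of squared sizes is therefore at most $2\sum_f\lambda_f^2y_f(1-y_f)$. Each $C'_j$ contains at most one atom, so $\sum_f\lambda_fy_f(1-y_f)\le\Psi$. This phase also contributes $O(\eta)U^2$.
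\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Lemma~\ref{lem:tokens} gives $x\in\M$ and $\E\,Y(\Tok)=k'$, and shows that the coverage of a rigid client is preserved in expectation. The coverage of a flexible client is at least $Y(C'_j)+\mu_ju_j$. Given the state at time $T$, this has expectation $n_j+u_j=z_j+q_j$. So $\E\cov(x)\ge\cov(x^0)$ by Lemma~\ref{lem:drift}(a).

Below, $\Psi$, $G_s$ and $\mu_j$ denote final values. We define seven nonnegative error terms, each of expectation $O(\epsilon^3U)$.

By Lemma~\ref{lem:drift}(b), $\Psi\le\alpha V+E_1+E_2$. Here $E_1$ is the sum of $\tau I$ over Phase 1, and $E_2$ is the absolute value of the martingale part of $\Psi$. Lemmas~\ref{lem:drift}(c) and~\ref{lem:sizes} give $\E E_1=O(\eta T^2/\theta)U$ and $\E E_2=O(\sqrt{\theta T})U$.

Let $E_3=\max_{s\in\Tok}G_s$. The account $G_s$ is zero until the step in which $s$ becomes an atom, and is a martingale afterwards by Lemma~\ref{lem:drift}(a). So $\E\sum_{s\in\Tok}G_s^2$ is bounded by the sum in Lemma~\ref{lem:sizes}, and $\E E_3=O(\sqrt{\theta T})U$.

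The next three terms are the parts of $\val(x)$ that $\Psi$ may fail to pay for.
\begin{itemize}
\item \emph{Tokens left in the ledgers.} Let
\[
E_4=\sum_{j\text{ flexible}}\Bigl(\sum_{f\in C'_j}Y_f\,d(j,f)^p+\mu_j\ell_j\frac{|A_j\setminus C_j|}N\Bigr).
\]
Given the state at time $T$, its expectation is $O(\sum_jV_j)$. Each token leaves $A_j$ at rate at least $1$, so $\E E_4=O(e^{-T}U)$.

\item \emph{Labels that are rounded down.} Let $E_5$ be the sum of $\text{mass}\cdot\mu_j(1-Y_s)\ell_j$ over all clients $j$ and their entries labeled with an atom $s$. It is zero in opening mode. Such an atom $s$ is not in $C_j'$, and its mass does not change in Phase 2. In Phase 3 the product $(1-y_f)(1-y_s)$ is a supermartingale for $f\ne s$. So, given the state at time $T$, the expectation of $E_5$ is at most $\sum\text{mass}\cdot(1-y_s)\ell_j$.

In Phase 1, existing entries add no drift to the latter sum. By \eqref{eq:weight}, the entries labeled $f$ that are created when $f$ rings add $O(\df(f)\eta U)$. The drift is thus $O(\eta UD)$. Since $\kappa<1/\theta$, we get $\E E_5=O(\eta T^2/\theta)U$.

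\item \emph{Tokens that outlive their ledger.} In merging mode, let $E_6$ be the sum of $Y_f\sum_{j:f\in F_j}d(j,f)^p$ over the tokens $f$ for which an empty slot ever rang. In opening mode let $E_6=0$. Such a ring occurs at rate $\df(f)$, and after it $Y_f=1$ has conditional probability $1/N$. As above, $\E E_6=O(\eta T^2/\theta)U$.
\end{itemize}

We claim that $\val(x)\le\Psi+E_4+E_5+E_6$. Rigid clients are paid for by $\Psi$. Flexible clients that are not hit are paid for by their entries in $\Psi$, by $E_4$ and by $E_5$. Now let $j$ be flexible and hit, and let $f=s(j)$. Initially $f\in A_j$, and there are three cases.
\begin{itemize}
\item If $f\in A_j$ at time $T$, then $E_4$ pays.
\item If $f$ left $A_j$ by (L1), then the ringing token was either $f$ or outside $C_j$, since $f$ did not die. So the single entry of $j$ has price at least $d(j,f)^p$, and $\mu_j=1$.
\item If $f$ left $A_j$ by (L2) without dying, then an empty slot of $f$ rang in merging mode, and $E_6$ pays.
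\end{itemize}

Finally let $E_7=7U|Y(\Tok)-k'|/\kappa$. Lemma~\ref{lem:tokens}(d) gives $\E E_7=O(T\sqrt\theta)U$.

Put $\xi=(E_1+\dots+E_7)/U$. Then (c) and the first part of (a) hold. If $j$ is not hit and $Y_s=1$, then $s\notin C_j$, so the entries of $j$ labeled $s$ have price $\Omega(\ell_j)$. Hence $\sum_jw_{js}\ell_j=O(G_s)$. This proves (b). It also gives $\lin(x)\le\val(x)+O(\Psi)=O((1+\xi)U)$.
\end{proof}

\section{The last rounding step}\label{app:final}

\begin{proof}[Proof of Lemma~\ref{lem:final}]
We use the iterative rounding of \citet{KLS18}, with an objective that charges only for departures from $x$. Write
\[
x'=(y',w')=(1-\epsilon')x+\epsilon'x'',
\]
where $\epsilon'\le2\epsilon$, $x''=(y'',w'')\in\M$ and $\lin(x'')=O(U)$. Put $\phi_j=w'_j/(1-y'(C_j))\in[0,1]$; this is zero for rigid $j$.

Let $d_j=d(j,s(j))$ if $j$ is hit, and $d_j=0$ otherwise. Define $c_j(t)=t^p$ for $t>2d_j$ and $c_j(t)=0$ otherwise, so that $t^p\le c_j(t)+(2d_j)^p$. Let $\bar d$ be $d$ rounded up to an integer power of two, with $0$ left unchanged. For each token $s$ with $Y_s=1$ put
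\[
\pi_s=\sum_jw_{js}\ell_j+\sum_{j\text{ hit}:\,s(j)=s}d_j^p .
\]
Lemma~\ref{lem:round} and \eqref{eq:weight} give $\pi_s=O(\epsilon U)$ and $\sum_s\pi_s\le\lin(x)=O(U)$.

\emph{The LP.} Each client is \emph{partial} or \emph{full}, and all start partial. A full client has a set $H_j\subseteq C_j$, a level $\lev(j)=\max_{f\in H_j}\bar d(j,f)$, and an inner set $H_j'=\{f\in H_j:\bar d(j,f)<\lev(j)\}$. We also keep a family $\mathcal H$ of disjoint sets of tokens, each with a level. It starts as the family of anchor zones, where the level of $B_a$ is $3\rho(a)$ rounded up in the same way.

The LP is over $y\in[0,1]^\Tok$. Its \emph{local} constraints are $y(C_j)\le1$ for partial $j$ and $y(H_j')\le1$ for full $j$. Its other constraints are
\[
y(\Tok)=k',\qquad y(H)\ge1\ \text{ for }H\in\mathcal H,\qquad\sum_j\chi_j(y)\ge h-\tfrac12 .
\]
Here $\chi_j(y)=1$ for full $j$, and $\chi_j(y)=\phi_j+(1-\phi_j)y(C_j)$ for partial $j$. We minimize $L(y)=\sum_s\pi_s(1-y_s)+\sum_jL_j(y)$, where
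\[
L_j(y)=\begin{cases}
\sum_{f\in C_j}c_j(\bar d(j,f))\,y_f+\mathbf 1[j\text{ hit}]\,\phi_j\ell_j\,(1-y(C_j))&\text{for partial }j,\\[3pt]
\sum_{f\in H'_j}c_j(\bar d(j,f))\,y_f+c_j(\lev(j))\,(1-y(H'_j))&\text{for full }j.
\end{cases}
\]
All terms are nonnegative on the feasible region. The vector $y'$ is feasible because the outcome is good. A hit client has $c_j(\bar d(j,s(j)))=0$ and $w_j=0$. Hence $L(y')\le\epsilon'\bigl(\sum_s\pi_s+O(\lin(x''))\bigr)=O(\epsilon U)$.

\emph{Iteration.} Compute an optimal vertex, and stop if no local constraint is tight. Otherwise pick a client $j$ whose local constraint is tight. If $j$ is partial, make it full with $H_j=C_j$. If it is full, replace $H_j$ by $H_j'$. Then, if all members of $\mathcal H$ that meet the new $H_j$ have level greater than $\lev(j)$, delete them and insert a copy of $H_j$ with level $\lev(j)$. The current vertex stays feasible and keeps its objective value, and we repeat. Each iteration makes a client full or shrinks some $H_j$. So we stop after polynomially many iterations, at a vertex $\hat y$ with $L(\hat y)=O(\epsilon U)$.

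Group the fractional coordinates of $\hat y$ by the tight member of $\mathcal H$ that contains them, with one more group for the rest. Each group has an integer sum, so each of the $i$ nonempty groups has at least two elements. On the fractional coordinates the tight constraints have rank at most $i+1$. Thus $2i\le i+1$. So either $\hat y$ is integral, or it has exactly two fractional coordinates $f_1,f_2$, which lie in one group and sum to $1$.

In the latter case round one up and the other down, so that the affine function $\sum_j\chi_j$ does not decrease. Call the integral vector $\bar y$. Every member of $\mathcal H$ contains a token with $\bar y_f=1$, because a non-tight member already had one in $\hat y$. The local constraints still hold, because their sets had no coordinate equal to $1$ in $\hat y$. Let $S$ consist of $P$ and the locations of the tokens with $\bar y_f=1$, and put $\chi_j=\chi_j(\bar y)$. Then $|S|\le k$ and $\sum_j\chi_j\ge h-1/2$.

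\emph{Distances.} A member of $\mathcal H$ of level $t$ has diameter at most $2t$. It is deleted only in favor of a set that meets it and has level at most $t/2$. Following such replacements, every set that was ever a member, with level $t$, contains a token within $2(t/2+t/4+\cdots)=2t$ of $S$.

For an anchor $a$ this gives $d(a,S)\le3\rho(a)+12\rho(a)$. So every client has $d(j,S)\le21\rho(j)$, and hence $d(j,S)\le\Lambda_j$. The last set $H_j$ of a full client either was inserted or met a member of level at most $\lev(j)$. So a full client has $d(j,S)\le5\lev(j)\le10R_j$. A client with $\chi_j>0$ is full, or has an open token in its core, or is flexible. In each case $d(j,S)\le63R_j$.

\emph{Cost.} Let $f\in\{f_1,f_2\}$ and $t=d(f,S)$. A client with $f\in C_j$ and $\chi_j>0$ has $t\le64R_j$ and $d(j,S)\le d(j,f)+t$. By Lemma~\ref{lem:init}(c), applied with $t/64$, all these clients together cost $O(\eta U)$.

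A client whose core avoids $f_1$ and $f_2$ has $L_j(\bar y)=L_j(\hat y)$; call this number $L_j$. Suppose that $j$ is full or has an open token in its core. Then
\begin{equation}\label{eq:served}
d(j,S)^p=O(L_j+d_j^p).
\end{equation}
Indeed, either $L_j$ includes $c_j(\bar d(j,f))$ for an open token $f$, or $L_j=c_j(\lev(j))$ and $d(j,S)\le5\lev(j)$. There are now three cases.
\begin{itemize}
\item Client $j$ is hit. If $s(j)$ is open, it costs at most $d_j^p$. Otherwise either \eqref{eq:served} applies or $\chi_jd(j,S)^p\le\phi_j\ell_j=L_j$. So $\chi_jd(j,S)^p\le d_j^p+O\bigl(L_j+d_j^p(1-\bar y_{s(j)})\bigr)$.
\item Client $j$ is not hit, and \eqref{eq:served} applies. Then $d_j=0$, so it costs $O(L_j)$.
\item Client $j$ is not hit, is partial, and has no open token in its core. Then $y'(C_j)\le\epsilon'$, so $\chi_j=\phi_j\le w_j+2\epsilon'w_j''$. Therefore
\[
\chi_jd(j,S)^p\le\sum_sw_{js}\bigl(d(j,s)^p+(1-\bar y_s)\ell_j\bigr)+w_{j\bot}\ell_j+2\epsilon'w''_j\ell_j .
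\]
\end{itemize}
Summing over all clients,
\[
\sum_j\chi_jd(j,S)^p\le\val(x)+O\Bigl(L(\hat y)+\sum_s\pi_s(1-\bar y_s)+\epsilon U\Bigr).
\]
At most one coordinate was rounded down, so $\sum_s\pi_s(1-\bar y_s)\le L(\hat y)+\max_s\pi_s=O(\epsilon U)$. Finally, $\val(x)\le\alpha V+\epsilon U$ by Lemma~\ref{lem:round}(a).
\end{proof}

\end{document}
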